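# The Limit of Asynch-SGBDT: The Exact Minimax Error of Asynchronous Stochastic Boosting with Worst-Case Well-Grown Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—Asynch-SGBDT builds boosting trees asynchronously on random subsamples. Its main guarantee assumes well-grown trees, which reproduce their targets on the subsample. We determine how far any guarantee resting on this assumption can be improved. The subsamples have a uniform rate $p$, and unsampled points are routed to leaves in the worst way. The server may send any targets and output any weighted sum of trees. For every fixed asynchronous schedule, we prove that as the dataset grows, the minimax root-mean-square training error converges to the value of an explicit convex program about a single queue. A barrier-free algorithm attains this value. For fixed $p\in(1/2,1)$ and delay $\tau$, error $\varepsilon$ takes $\Theta(\log^2(1/\varepsilon)+\tau\log(1/\varepsilon))$ trees on large datasets, and we find the leading constant for every $\tau$. With $W$ equally fast workers, the optimal speedup is $\Theta(\min\{W,\log(1/\varepsilon)\})$.

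**Index Terms**—GBDT, asynchronous parallelism, subsampling, lower bound

## I. Introduction

Stochastic gradient boosting fits each tree on a random part of the data [2]. Cheng, Xia, Li and Zhang [1] made it asynchronous: workers pull targets from a server, build trees, and push them back without waiting for one another. For well-grown trees and a smooth, strongly convex loss, they bound the number of trees needed. Their bound is quadratic in the delay and, up to a logarithm, inversely proportional to the loss gap.

They obtain it from a theorem on asynchronous SGD [3] by treating a tree as a sampled gradient. A sampled gradient vanishes outside the subsample, but a tree must predict there too. Being well grown says only that each such prediction copies one of the sampled targets. We ask what the best possible server can guarantee under this assumption.

Our results concern training error, uniform sampling, worst-case well-grown trees, and servers that output weighted sums of trees. Put $q=1-p$ and $L=\ln(1/\varepsilon)$. For $1/2<p<1$, put

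$$\theta=\ln\frac pq,\qquad c=-\int_0^{\theta}\ln\big(pe^{-x}+qe^{x}\big)\frac{dx}{x}.$$

There are three contributions.

1. We compute the exact minimax error for every sampling rate and every fixed schedule, in the limit of large datasets. The lower bound has an explicit finite-size form.
2. For fixed $p>1/2$, we find the optimal number of trees up to a factor $1+o(1)$ as $\varepsilon\to0$, uniformly in the delay. It is $L^2/c$ when $\tau\ll L$ and $\tau L/\theta$ when $\tau\gg L$. In particular, no server has a linear convergence rate that is independent of the dataset size.
3. When all trees take equally long to build, we show that the largest possible speedup is $(1+o(1))\,\theta L/c$.

## II. Related Works and the Problem of the Current Analysis

The results closest in spirit are Freund's optimality theorem for boost-by-majority [4] and Schapire's drifting games [5]. They solve a serial boosting game on large datasets by following a single sample. In those games the booster reweights the samples, and there is neither forced subsampling nor delay.

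Lower bounds for parallel boosting began with Long and Servedio [6] and were strengthened in [7], [8]. Da Cunha, Høgsgaard and Larsen [9] essentially settled the tradeoff between rounds and calls, up to logarithmic factors. These works study classification with an adversarial weak learner that accepts any distribution. Our learner is also adversarial, but it is exact on a uniform subsample, and the server controls real-valued targets. Lower bounds for delayed gradient methods [10] use ill-conditioned objectives, whereas ours has condition number one.

Convergence of subsampled boosting has been proved for tree structures chosen independently of the responses [11], for linear base learners [12], and for importance sampling with logistic loss [13]. Tiomoko [14] recently quantified the benefit of averaging several randomized linear learners per round. Each of these works analyses particular algorithms.

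**Problem: What is the best guarantee for well-grown trees under a given schedule?** We know of no earlier answer, even for one worker. Our solution borrows Lindley's queue recursion [15], the compensation of delayed actions in Smith's predictor [16], and residual clipping as in Huber boosting [17]. The asymptotic analysis uses Cramér's exponential tilting.

## III. Background

### A. Problem Setting

There are $N$ samples with distinct feature vectors and labels $y\in[-1,1]^N$. We identify a tree or forest with its vector of predictions on these samples, and put

$$\operatorname{err}(F)=\|F-y\|_2/\sqrt N .$$

Consider two labels and a smooth, strongly convex loss with a different minimizer for each label. After an affine rescaling, the average excess loss is within constant factors of $\operatorname{err}^2$. Our asymptotic results therefore cover such losses. They do not cover the unregularized logistic loss.

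### B. Well-Grown Trees

Tree $t$ receives a fresh subsample $S_t$, which contains each sample independently with probability $p\in(0,1)$, and a target $g_t\in\mathbb R^{S_t}$. We extend $g_t$ by zero outside $S_t$.

A tree $h_t$ is *well grown* if every leaf contains sampled points, these points share one target, and the leaf predicts that target. Thus

$$h_t(i)=g_t(i)\ \ (i\in S_t),\qquad h_t(i)\in\{g_t(j):j\in S_t\}\ \ (i\notin S_t).\tag{1}$$

An empty subsample gives $h_t=0$. A *learner* is any possibly randomized rule that chooses $h_t$ subject to (1). It may use the history of all workers, but not future subsamples. Section V-C shows that every such choice is a greedy tree on a suitable dataset.

### C. Schedules and Servers

A *schedule* is a fixed ordering of $2T$ events, with one pull and one later push for each of $T\ge1$ trees. Their positions are $\operatorname{pull}(t)$ and $\operatorname{push}(t)$. Trees are numbered in the order of their pulls.

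At pull $t$, the *server* sees $S_t$ and chooses $g_t$, using everything it has seen so far and any randomness. At push $t$, it receives $h_t$. At the end it outputs any

$$F\in\operatorname{span}\{\mathbf 1,h_1,\dots,h_T\}.$$

This includes asynch-SGBDT with a fresh subsample for each tree. It also includes momentum, line search and fully corrective reweighting. It excludes editing individual leaves.

A schedule has *window* $W$ if $\operatorname{push}(t)<\operatorname{pull}(t+W)$ whenever $t+W\le T$. Its delay is then at most $\tau=W-1$, meaning that at most $\tau$ other trees start while one is being built. The *round-robin* schedule pulls the first $W$ trees, then alternates push $t$ with pull $t+W$, and ends with the remaining pushes. For $W=1$ it is serial.

## IV. Main Idea: The Equivalence of Asynchronous Stochastic GBDT and a Queue

Fix a schedule and numbers $\alpha_1,\dots,\alpha_T\ge0$. Let $Q_1,\dots,Q_T$ be independent Bernoulli($p$) variables. Start a queue with load $z=1$, and follow the schedule:

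$$\text{pull }t:\ z\leftarrow(z-\alpha_tQ_t)_+,\qquad \text{push }t:\ z\leftarrow z+\alpha_t(1-Q_t).\tag{2}$$

Write $z(\alpha)$ for the final load and $\|z\|=(\mathbb Ez^2)^{1/2}$. Define

$$V=\min_{\alpha\ge0}\|z(\alpha)\| .$$

When all $Q_t$ vanish, $z=1+\sum_t\alpha_t$. Hence the minimum is attained, and $0<V\le1$.

**Theorem 1.** *Fix $p\in(0,1)$ and a schedule of $T$ trees.*

*(a) There is a server with $\mathbb E\operatorname{err}(F)^2\le V^2$ for every $N$, every $y\in[-1,1]^N$ and every learner.*

*(b) If $y\in\{-1,1\}^N$ and $\sum_iy_i=0$, there is a learner against which every server has*

$$\mathbb E\operatorname{err}(F)\ \ge\ V\left(1-11\Big(\frac{T^5}{qNV^2}\Big)^{1/4}\right).$$

The load represents the residual of one sample. A tree of amplitude $\alpha_t$ helps the sample if it is drawn, and the server knows this at the pull. Otherwise the tree can hurt the sample, and the server learns the direction only at the push.

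For (b), we turn the dual of the program defining $V$ into a martingale and run one copy on each sample. The learner uses these copies to keep every tree exactly orthogonal to a vector that is correlated with $y$. Exactness is needed because the server may use arbitrarily large weights. The proof is in Appendix A.

Unrolling (2) gives

$$z=\max_{0\le e\le2T}Y_e,\qquad Y_e=\mathbb 1_{\{e=0\}}+\sum_{\operatorname{push}(t)>e}\alpha_t(1-Q_t)-\sum_{\operatorname{pull}(t)>e}\alpha_tQ_t .\tag{3}$$

In particular, the program defining $V$ is convex.

**Lemma 1.** *Let $z^W=\max_{0\le k\le T}Z_k$, where*

$$Z_0=1+\sum_t\alpha_t(1-2Q_t),\qquad Z_k=\sum_{t\ge k}\alpha_t(1-Q_t)-\sum_{t\ge k+W}\alpha_tQ_t\quad(k\ge1).$$

*Every schedule has $z\ge z^1$. A schedule with window $W$ has $z\le z^W$, with equality for round robin.*

*Proof.* If event $e$ is a push, then $Y_{e-1}\ge Y_e$. So the maximum in (3) is attained at $Y_0=Z_0$ or at some $Y_{\operatorname{pull}(s)}$.

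The pulls after pull $s$ are those with $t>s$. The pushes after it include all $t\ge s$, which gives $z\ge z^1$. With window $W$ they include only trees $t>s-W$, so $Y_{\operatorname{pull}(s)}\le Z_{\max\{1,s-W+1\}}$. In round robin they include all of these trees, so $Z_k\le Y_{\operatorname{pull}(\min\{T,k+W-1\})}$. ∎

## V. The Optimal Server and Its Analyses

### A. The Optimal Server

The server clips its targets. It also subtracts the known part of each tree before that tree arrives.

> **Algorithm 1**
>
> **Input:** labels $y$ and amplitudes $\alpha_1,\dots,\alpha_T$. **Output:** the forest $F$.
>
> **For Server:** Set $F=0$ and $r=y$.
> 1. At pull $t$, draw $S_t$. For $i\in S_t$, let $g_t(i)$ be $r_i$ clipped to $[-\alpha_t,\alpha_t]$. Set $r\leftarrow r-g_t$.
> 2. At push $t$, set $F\leftarrow F+h_t$ and $r\leftarrow r-(h_t-g_t)$.
>
> **For Worker:** Pull $(S_t,g_t)$, build a well-grown tree $h_t$, push it, and repeat.

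*Proof of Theorem 1(a).* Fix $i$ and let $Q_t=\mathbb 1_{\{i\in S_t\}}$. Pull $t$ changes $|r_i|$ to $(|r_i|-\alpha_tQ_t)_+$. By (1), push $t$ increases $|r_i|$ by at most $\alpha_t(1-Q_t)$. So $|r_i|$ never exceeds the load in (2). At the end $r=y-F$, and we take $\alpha$ to be a minimizer. ∎

### B. Convergence Analysis

#### 1) Special Case: Bounded Delay

Let $T^*(\varepsilon,W)$ be the least $T$ for which round robin with window $W$ has $V\le\varepsilon$.

By Lemma 1, this many trees let Algorithm 1 reach error $\varepsilon$ on every schedule with window $W$, using the same amplitudes for all of them. With $T<T^*$ trees in round robin, Theorem 1(b) forces expected error above $\varepsilon$ for large $N$. It forces expected error above $\varepsilon/2$ once $N\ge22^4T^5/(q\varepsilon^2)$.

For $p>1/2$ and $0\le b\le\theta$, define

$$\psi_0(x)=\ln(p+qe^x),\qquad\psi_1(x)=\ln(pe^{-x}+qe^x),$$

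$$K(b)=-\min_{0\le u\le\theta}\left[\int_0^u\psi_1(x)\frac{dx}x+\int_u^{ue^b}\psi_0(x)\frac{dx}x\right].\tag{4}$$

For $x\ge0$, put $f(x)=1/b$, where $b\in(0,\theta]$ is the unique solution of $K(b)=xb$. Appendix B shows that $f$ is continuous and increasing, that $f(0)=1/\theta$, and that $f(x)\sim x/c$ as $x\to\infty$.

**Theorem 2.** *Fix $p\in(1/2,1)$. As $\varepsilon\to0$, uniformly in $W\ge1$,*

$$T^*(\varepsilon,W)=(1+o(1))\,W\int_0^Lf(2a/W)\,da=\Theta(L^2+WL).$$

*In particular, $T^*\sim L^2/c$ if $W/L\to0$, and $T^*\sim WL/\theta$ if $W/L\to\infty$.*

The proof is in Appendix C.

**Analysis: Convergence Speed.** The optimal serial error on large datasets is $\exp(-(1+o(1))\sqrt{cT})$. Intuitively, shrinking the amplitudes quickly leaves some unlucky samples behind. Returning for those samples requires large trees, which disturb all the others.

**Analysis: Sensitivity to Delay.** A delay of $o(L)$ is free to first order, and the cost of a long delay is linear. This cost comes entirely from predictions outside the subsample. If those predictions were zero, Algorithm 1 with $\alpha_t=1$ would have error at most $q^{T/2}$ on every schedule.

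#### 2) General Case: Arbitrary Timing

**Proposition 1.** *Suppose that each tree takes at least one unit of time, and that all trees are built during $[0,R]$ for an integer $R$. For any number of workers,*

$$V\ge\min\{1,q/p\}^R .$$

*Proof.* Let $\sigma_r$ be the sum of $\alpha_t$ over trees pulled at time $r-1$ or later, so that $\sigma_{R+1}=0$. Let $m=\mathbb Ez$. The term $Y_0$ in (3) gives $m\ge1-(p-q)\sigma_1$, which settles the case $p\le1/2$.

Now let $p>1/2$. The events at time $r$ or later include the pushes of all trees counted in $\sigma_r$. Their pulls are exactly those counted in $\sigma_{r+1}$. Hence (3) gives $m\ge q\sigma_r-p\sigma_{r+1}$. Backward induction yields $(p-q)\sigma_1\le m((p/q)^R-1)$. Therefore $1\le m(p/q)^R$, and $m\le\|z\|$. ∎

**Analysis: Scalability Upper Bound.** Let each tree take exactly one unit of time. The *optimal speedup* is $T^*(\varepsilon,1)$ divided by the least time in which some schedule for $W$ workers has $V\le\varepsilon$.

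**Corollary 1.** *For fixed $p\in(1/2,1)$ and $\varepsilon\to0$, the optimal speedup is at most*

$$(1+o(1))\min\{W,\ \theta L/c\}.$$

*Algorithm 1 attains this within a factor depending only on $p$. It attains it within $1+o(1)$ if $W/L\to0$ or $W/L\to\infty$.*

*Proof.* By Lemma 1, every schedule needs at least $T^*(\varepsilon,1)\sim L^2/c$ trees, and hence time at least $T^*(\varepsilon,1)/W$. By Proposition 1, it also needs time at least $L/\theta-1$. Round robin can start tree $t$ at time $(t-1)/W$, so it finishes by time $T^*(\varepsilon,W)/W+1$. Now apply Theorem 2. ∎

**General Conclusion.** For worst-case well-grown trees on large datasets:

1. At $p\le1/2$, no server has a nontrivial guarantee, since $V=1$.
2. At $p=0.8$, the rate used in the efficiency experiments of [1], $c\approx0.44$. The asymptotic speedup ceiling is about $3.2\ln(1/\varepsilon)$.
3. As $p\downarrow1/2$, Taylor expansion gives $\theta/c\sim2/(2p-1)$. Lower rates thus permit larger speedups in this range, as [1] suggests. The gain comes from a slower serial baseline, because the best parallel time $L/\theta$ also increases.

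### C. Compatibility with Greedy Tree Building

The learner in Theorem 1(b) can be realized by exact greedy least-squares splitting. Take the dataset whose features are all $2^N$ binary columns, and let $h_t$ satisfy (1).

At a node with nonconstant targets, some best bipartition of the sampled points has the form $\{g_t\le s\}$, $\{g_t>s\}$ [18]. The column $\mathbb 1_{\{h_t\le s\}}$ therefore has maximal gain. Choosing such a column at every node produces $h_t$.

So the learner's only freedom is to choose among splits of equal gain. We do not claim the lower bound for a prescribed tie-breaking rule or for sparse features.

## VI. Conclusion

For uniform sampling, worst-case well-grown trees and servers that output weighted sums, one queue determines the minimax error of every fixed schedule on large datasets. Clipping and delay compensation attain that error, and no other choice of targets or tree weights improves it. A better guarantee must use something more, such as a bound on the dataset size, the structure of the features or splits, nonuniform sampling, or refitted leaves.

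## Appendix

### A. Proof of Theorem 1(b)

Put

$$\eta=\Big(\frac{T^5}{qNV^2}\Big)^{1/4},\qquad B=\frac{2T}{V\sqrt q},\qquad\delta=\frac{5\eta V\sqrt q}{T}.$$

We may assume $\eta<1/11$. Then $B\le2\eta^2\sqrt N\le\sqrt N/60$.

#### 1) The dual solution

We first show that, for every $\alpha$ and $t$,

$$\|z(\alpha)\|\ge\sqrt q\,\alpha_tV.\tag{5}$$

Suppose $\alpha_t>0$. Let $\alpha'$ agree with $\alpha$ on trees pulled after push $t$, and vanish elsewhere. If $Q_t=0$, the load just after push $t$ is at least $\alpha_t$. Recursion (2) is homogeneous, and it is monotone in the load and in the push increments. So $z(\alpha)\ge\alpha_tz(\alpha'/\alpha_t)$ on this event. The right side is independent of $Q_t$, which proves (5).

By (5) and $\|z\|\ge V$,

$$z\le1+\sum_t\alpha_t\le B\|z\|,\qquad \|z\|-\delta\sum_t\alpha_t\ge(1-5\eta)V.\tag{6}$$

Let $\mathcal K$ be the compact convex set of families $(\lambda_e)_{e=0}^{2T}$ of nonnegative functions of $Q$ with $\sum_e\lambda_e\le B$ and $\mathbb E(\sum_e\lambda_e)^2\le1$. Then

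$$\|z\|=\max_{\lambda\in\mathcal K}\mathbb E\sum_e\lambda_eY_e .$$

Indeed, Cauchy–Schwarz bounds the right side by $\|z\|$. Putting weight $z/\|z\|$ on a maximizing index in (3) gives equality, and (6) shows that this choice is in $\mathcal K$.

For a continuous biaffine function on two convex sets, one of them compact, infimum and supremum can be exchanged [19]. Hence a single $\lambda\in\mathcal K$ satisfies

$$\mathbb E\sum_e\lambda_eY_e-\delta\sum_t\alpha_t\ge(1-5\eta)V\quad\text{for all }\alpha\ge0.$$

The left side is affine in $\alpha$. Its constant term must be at least $(1-5\eta)V$, and its coefficients must be nonnegative. With $A_0=\lambda_0$ and $A_e=\sum_{e'<e}\lambda_{e'}$ for $e\ge1$, this reads

$$\mathbb EA_0\ge(1-5\eta)V,\qquad\mathbb E\big[(1-Q_t)A_{\operatorname{push}(t)}-Q_tA_{\operatorname{pull}(t)}\big]\ge\delta.\tag{7}$$

#### 2) A martingale on each sample

Let $\mathcal G_e$ be generated by the $Q_t$ with $\operatorname{pull}(t)\le e$, and let $a_e=\mathbb E[A_e\mid\mathcal G_e]$. Define $X_e=s_ea_e$ with $s_0=1$. The sign $s_e$ is $s_{e-1}$ times a fresh $\pm1$ coin of mean $\mathbb E[A_{e-1}\mid\mathcal G_e]/a_e$. This ratio lies in $[0,1]$ because $A_{e-1}\le A_e$, and we take it to be $1$ if $a_e=0$.

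Averaging first over the coin and then over any new $Q_t$ shows that $X$ is a martingale. It satisfies

$$X_0\ge(1-5\eta)V,\qquad |X_e|\le B,\qquad \mathbb EX_e^2\le1.$$

Since $Q_t$ is known from its pull onward, the second inequality in (7) also holds with $|X|$ in place of $A$.

The learner runs an independent copy $X^{(i)}$ for each sample, driven by $Q_t=\mathbb 1_{\{i\in S_t\}}$. Put $\Phi_e(i)=y_iX_e^{(i)}$ and

$$\Delta_t=\sum_{i\notin S_t}|\Phi_{\operatorname{push}(t)}(i)|-\sum_{i\in S_t}|\Phi_{\operatorname{pull}(t)}(i)| .$$

This is a sum of $N$ independent terms, each with mean at least $\delta$ and second moment at most $2$. Hence

$$\mathbb E(\delta N-\Delta_t)_+\le\sqrt{2N}.\tag{8}$$

#### 3) The learner

A constant target or an empty subsample gives a constant tree, which needs no attention. Normalize every other target affinely to a vector $\hat g_t$ with minimum $-1$ and maximum $1$ on $S_t$, and set it to zero elsewhere.

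The learner will choose $\hat h_t$ equal to $\hat g_t$ on $S_t$ and to $\pm1$ elsewhere. Undoing the normalization gives a tree that satisfies (1) and lies in $\operatorname{span}\{\mathbf 1,\hat h_t\}$.

Starting from $\phi_0=\Phi_0=X_0y$, the learner maintains a vector $\phi_e$ with three properties:

- $\langle\phi_e,\mathbf 1\rangle=0$ and $\langle\phi_e,y\rangle=X_0N$.
- $\langle\phi_e,\hat h_t\rangle=0$ for every pushed tree.
- $\langle\phi_e,\hat g_t\rangle=\langle\phi_{\operatorname{pull}(t)},\hat g_t\rangle$ for every tree in progress.

Just before event $e$, let $U$ be the span of $\mathbf 1$, $y$, the pushed $\hat h_t$, and the $\hat g_t$ in progress. Then $\dim U\le T+2$.

*At every event.* Let $D=\Phi_e-\Phi_{e-1}$. Given the entire past, its coordinates are independent and centered, with standard deviations $w_i\le B$. Write $D=w\odot\xi$, where $\odot$ is the coordinatewise product and $\xi_i=0$ if $w_i=0$. Let $\Pi$ be the orthogonal projection onto $w\odot U$, and set

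$$\rho_e=w\odot\Pi\xi,\qquad\phi'=\phi_{e-1}+D-\rho_e .$$

Then $D-\rho_e\perp U$, so $\phi'$ keeps all existing constraints. Also, the conditional mean of $\|\Pi\xi\|_2^2$ is at most $T+2$. Unless $e$ is the push of a nonconstant tree, set $\phi_e=\phi'$.

*At the push of a nonconstant tree $t$.* Reserve $T+3$ points outside $S_t$. Choose a vector $\chi\perp U$ supported on them, with $\|\chi\|_1=1$. On these points set $\hat h_t=\operatorname{sign}\chi$, where $\operatorname{sign}0=1$. Thus $\langle\chi,\hat h_t\rangle=1$.

Call any other unsampled point *free* if $|\phi'(i)-\Phi_e(i)|\le|\Phi_e(i)|$. Give the remaining unsampled points the value $1$. Let $J$ be the contribution to $\langle\phi',\hat h_t\rangle$ of all points that are not free, including the sampled ones.

Suppose that

$$|J|\le\sum_{i\text{ free}}|\phi'(i)| .\tag{9}$$

Each free point has $|\phi'(i)|\le2B$. Start with all free contributions negative, and flip them one at a time. The inner product goes from nonpositive to nonnegative in steps of at most $4B$, so some choice has $|\langle\phi',\hat h_t\rangle|\le2B$. Use this choice, and set

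$$\phi_e=\phi'-\langle\phi',\hat h_t\rangle\chi .$$

All three properties now hold.

If there are too few points to reserve, or if (9) fails, the learner *gives up*. It then answers arbitrarily, and we define all later $\rho_e$ to be zero.

#### 4) The learner rarely gives up

Let $\Gamma=\sum_e\|\rho_e\|_1+2TB$. Until the learner gives up, $\Gamma$ bounds both $\|\phi_e-\Phi_e\|_1$ and $\|\phi'-\Phi_e\|_1$.

Martingale increments are orthogonal, so the values $\mathbb E\|w\|_2^2$ sum to at most $N$ over the $2T$ events. Since $\|\rho_e\|_1\le\|w\|_2\|\Pi\xi\|_2$,

$$\mathbb E\Gamma\le\sqrt{2T(T+2)N}+2TB\le2.5\,T\sqrt N.\tag{10}$$

At $e=\operatorname{push}(t)$, write $v_i=|\phi'(i)-\Phi_e(i)|$. The unsampled points satisfy the following bounds:

- A free point has $|\phi'(i)|\ge|\Phi_e(i)|-v_i$.
- A reserved point has $-|\phi'(i)|\ge|\Phi_e(i)|-v_i-2B$.
- Every other point has $-|\phi'(i)|\ge|\Phi_e(i)|-3v_i$.

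The contribution of the sampled points has absolute value

$$|\langle\phi_{\operatorname{pull}(t)},\hat g_t\rangle|\le\sum_{i\in S_t}|\Phi_{\operatorname{pull}(t)}(i)|+\Gamma .$$

Thus (9) holds whenever $\Delta_t>4\Gamma+2(T+3)B$. This inequality also guarantees enough points to reserve, because $\Delta_t\le B(N-|S_t|)$.

Giving up therefore requires

$$\sum_t(\delta N-\Delta_t)_++4\Gamma+2(T+3)B\ge\delta N .$$

By (8) and (10), the left side has mean at most $12T\sqrt N$. By Markov's inequality, the learner gives up with probability at most $12T/(\delta\sqrt N)\le2.4\eta$.

#### 5) Combining the steps

Let $\mathcal E$ be the event that the learner never gives up. On $\mathcal E$, the vector $\phi=\phi_{2T}$ is orthogonal to every possible output $F$. Hence $\langle\phi,y-F\rangle=X_0N$, and

$$\operatorname{err}(F)\ge X_0\sqrt N/\|\phi\|_2.$$

Since $\|\rho_e\|_2\le B\|\Pi\xi\|_2$,

$$\mathbb E\big[\mathbb 1_{\mathcal E}\|\phi\|_2\big]\le\sqrt N+2TB\sqrt{T+2}+2TB\le(1+11\eta^2)\sqrt N .$$

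Cauchy–Schwarz gives $\mathbb P(\mathcal E)^2\le\mathbb E[\mathbb 1_{\mathcal E}\|\phi\|_2]\,\mathbb E[\mathbb 1_{\mathcal E}/\|\phi\|_2]$. Therefore

$$\mathbb E\operatorname{err}(F)\ge\frac{(1-5\eta)(1-2.4\eta)^2}{1+11\eta^2}\,V\ge(1-11\eta)V.\qquad∎$$

### B. Notation and an Extra Lemma

From now on $p\in(1/2,1)$ is fixed. Implied constants never depend on $W$.

The function $\psi_1$ is convex, vanishes at $0$ and $\theta$, and is negative between them. The function $\psi_0$ is convex and satisfies $\psi_0(x)\ge qx$. The bracket in (4) equals

$$\int_{-\infty}^0\psi_1(ue^s)\,ds+\int_0^b\psi_0(ue^s)\,ds .\tag{11}$$

It is nondecreasing in $b$ and convex in $u$. At $u=0$ it has value $0$ and slope $qe^b-p$. So $K$ is continuous, nonincreasing and positive on $[0,\theta)$, with $K(0)=c$ and $K(\theta)=0$.

It follows that $K(b)/b$ decreases strictly from $\infty$ to $0$. This gives the stated properties of $f$, and in particular $f(x)=\Theta(1+x)$.

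Write $I(L)=W\int_0^Lf(2a/W)\,da$. The following facts hold uniformly in $W$:

- $I(L)=\Theta(L^2+WL)$.
- $I(L+o(L))\sim I(L)$.
- The upper and lower Riemann sums for $I(L)$ with $M$ equal intervals are $(1+O(1/M))I(L)$.

**Lemma 2.** *Let $b\in(0,\theta]$ and $\beta=b/W$. Put $\psi_{(j)}=\psi_0$ for $0\le j<W$, and $\psi_{(j)}=\psi_1$ for $j\ge W$. There is $u\in[0,\theta]$ such that*

$$u_j=ue^{b-\beta j},\qquad d_j=\psi_{(j)}'(u_j),\qquad H=\sum_{j\ge0}\psi_{(j)}(u_j)$$

*satisfy:*

*(i) $H=-WK(b)/b+O(1)$;*

*(ii) $\sum_{j\ge0}e^{-\beta j}d_j=0$;*

*(iii) $\sum_{j=0}^ne^{\beta(n-j)}d_j\ge q$ for every $n\ge0$.*

*Proof.* At $u=0$, the sum in (ii) is $(q-pe^{-b})/(1-e^{-\beta})\le0$. At $u=\theta$, its first $W$ terms are positive. The remaining terms form a positive multiple of an upper Riemann sum for $\int_0^\theta\psi_1'=0$. So some $u\in[0,\theta]$ satisfies (ii), and this $u$ minimizes the convex function $H$.

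For every $u\in[0,\theta]$, the sum $H$ differs from $W/b$ times (11) by at most the total variation of $\psi_0$ on $[0,\theta e^\theta]$ plus that of $\psi_1$ on $[0,\theta]$. This gives (i).

For $n<W$, statement (iii) holds because $d_j\ge q$ for $j<W$. By (ii), the sum in (iii) equals $-\sum_{i\ge1}e^{-\beta i}d_{n+i}$. This is nondecreasing for $n\ge W-1$, since $d_j$ is nonincreasing for $j\ge W$. ∎

### C. Proof of Theorem 2

Both bounds use $M$ stages. We let $L\to\infty$ first and $M\to\infty$ afterwards. Implied constants may depend on $M$, except in terms written $O(1/M)$.

For $k\ge1$, write $Z_k=\sum_j\alpha_{k+j}\xi_j$, where $\xi_j=1-Q_{k+j}$ for $j<W$ and $\xi_j=1-2Q_{k+j}$ otherwise. The log moment generating function of $\xi_j$ is $\psi_{(j)}$.

#### 1) Upper bound

Consider a stage that starts with load at most $\zeta$. Choose $b$, and take the quantities of Lemma 2. Use $n$ trees with amplitudes

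$$\alpha_t=C(1-e^{-\beta})e^{-\beta(t-1)},\qquad C=\frac{\zeta}{q(e^b-1)} .$$

Follow them with $W$ trees of amplitude zero, so that stages do not overlap. By the argument of Lemma 1, the final load is at most the largest of $Z_1,\dots,Z_n$ and $\zeta+\sum_t\alpha_t(1-2Q_t)$.

For each of these $n+1$ variables $Z$, we choose $s\ge0$ such that

$$\ln\mathbb Ee^{sZ}\le H+sCe^{-\beta n}.\tag{12}$$

For $Z_k$, take $s=u_0/\alpha_k$, so that $s\alpha_{k+j}=u_j$. The left side of (12) is then a partial sum of $H$. Since $\psi_{(j)}(x)\ge-x$, the omitted terms sum to at least $-sCe^{-\beta n}$.

For the last variable, take $s=u/\alpha_1$. Then $s\alpha_t=u_{W+t-1}$ and

$$s\zeta=q\sum_{j<W}u_j\le\sum_{j<W}\psi_0(u_j),$$

so the same argument applies.

By (12) and Markov's inequality, the final load exceeds $Ce^{-\beta n}$ with probability at most $(n+1)e^H$.

Now let $\zeta_m=e^{-mL/M}$. In stage $m=1,\dots,M$, take $\zeta=\zeta_{m-1}$ and

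$$x_m=\frac{2L(M-m+1)}{MW}+\frac1M,\qquad b=\frac1{f(x_m)},\qquad n=\Big\lceil Wf(x_m)\Big(\frac LM+\ln\frac{f(x_m)}q\Big)\Big\rceil .$$

Then $Ce^{-\beta n}\le\zeta_m$, $C=O(L)\zeta_{m-1}$ and $n=O(WL^2)$. Lemma 2(i) gives $H=-Wx_m+O(1)$.

Say that stage $m$ fails if its final load exceeds $\zeta_m$. Since $We^{-W/M}\le M$, the first failure occurs in stage $m$ with probability $O(L^2)e^{-2L}/\zeta_{m-1}^2$. In that case the load after all stages is at most $\zeta_{m-1}$ plus the sum of the amplitudes from stage $m$ onward, which is $O(L)\zeta_{m-1}$. Hence $\mathbb Ez^2=O(L^4)e^{-2L}$.

The number of trees is $(1+o(1))(WL/M)\sum_mf(x_m)$. Because $f$ is positive, continuous and asymptotically linear, $\sup_xf(x+1/M)/f(x)\to1$ as $M\to\infty$. Replacing $L$ by $L+O(\ln L)$ and then letting $M\to\infty$ proves $T^*\le(1+o(1))I(L)$.

#### 2) Lower bound

If $W>L^2$, apply Proposition 1 to round robin with $R=\lceil T/W\rceil+1$. It gives $T^*\ge W(L/\theta-2)\sim I(L)$.

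Assume now that $W\le L^2$. For stage $m=1,\dots,M$, put

$$x_m=\frac{2L(M-m)}{MW},\qquad b_m=\frac1{f(x_m)},\qquad\beta_m=\frac{b_m}W,\qquad n_m=\Big\lfloor\frac L{M\beta_m}\Big\rfloor .$$

Stage $m$ consists of the next $n_m$ trees. In total,

$$T=\sum_mn_m=(1-O(1/M)-o(1))I(L).$$

Fix any $\alpha\ge0$. We show that $\|z\|\ge e^{-L-O(\sqrt L)}$.

*Tilting.* For a tree $k$ in stage $m$, take the quantities of Lemma 2 for $b_m$. Let $\mathbb P_k$ be the law with density $e^{\Lambda}$, where

$$\Lambda=\sum_{j=0}^{T-k}\big(u_j\xi_j-\psi_{(j)}(u_j)\big).$$

Under $\mathbb P_k$, the $Q_t$ remain independent, and their parameters are bounded away from $0$ and $1$. The mean of $Z_k$ is $\nu_k=\sum_j\alpha_{k+j}d_j$.

The mean of $\Lambda$ is a partial sum of $\sum_j(u_jd_j-\psi_{(j)}(u_j))$. Each term equals $\int_0^{u_j}x\psi_{(j)}''(x)\,dx$, and so is at least a positive constant times $u_j^2$. By Lemma 2(i) and (ii), the full sum is $Wx_m+O(1)$. Thus $\Lambda$ has mean at most $Wx_m+O(1)$ and variance at most $\sum_ju_j^2=O(L)$.

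Let $G=Z_k-\nu_k$. It is a weighted sum of these centered Bernoulli variables, so $\mathbb E_kG^4\le C_p(\mathbb E_kG^2)^2$ for a constant $C_p$. If $G\not\equiv0$, Cauchy–Schwarz and Hölder's inequality give

$$\mathbb P_k(G\ge0)\ge\frac{(\mathbb E_k|G|)^2}{4\,\mathbb E_kG^2}\ge\frac1{4C_p}.$$

If $G\equiv0$, this probability is $1$.

By Chebyshev's inequality, the events $G\ge0$ and $\Lambda\le Wx_m+O(\sqrt L)$ hold together with $\mathbb P_k$-probability at least $1/(8C_p)$. Changing back to the original law gives $\mathbb P(Z_k\ge\nu_k)\ge e^{-Wx_m-O(\sqrt L)}$. Since $z\ge Z_k$,

$$\nu_k\le\|z\|\,e^{L(M-m)/M+O(\sqrt L)}.\tag{13}$$

Also put $\nu_0=\mathbb EZ_0$, which is at most $\|z\|$.

*Averaging.* Set $\mu_0=1$. Give the first tree of each stage a weight equal to $1/q$ times the sum of all earlier weights. Within stage $m$, let $\mu_{k+1}=e^{\beta_m}\mu_k$.

The expression $\sum_{k=0}^T\mu_k\nu_k$ is affine in $\alpha$, with constant term $1$. Consider the coefficient of $\alpha_t$, and let $\mu$ be the first weight in the stage of $t$.

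- By Lemma 2(iii), the indices in this stage contribute at least $q\mu$.
- The earlier indices, including $0$, have total weight $q\mu$. Since $\alpha_t$ has coefficient at least $-1$ in every $\nu_k$, they contribute at least $-q\mu$.
- The later stages contribute nothing.

Hence $\sum_k\mu_k\nu_k\ge1$.

Stage $m$ multiplies the total weight by at most $1+n_me^{L/M}/q$, and $n_m=O(L^3)$. The total weight up to the end of stage $m$ is therefore at most $e^{mL/M+O(\ln L)}$. With (13), this gives

$$1\le\|z\|\,e^{L+O(\sqrt L)} .$$

Finally, $V$ is nonincreasing in $T$, because extra trees can have amplitude zero. Replacing $L$ by $L-O(\sqrt L)$ and then letting $M\to\infty$ proves $T^*\ge(1-o(1))I(L)$.

The two limiting cases in Theorem 2 follow from $f(x)\sim x/c$ and $f(0)=1/\theta$. ∎
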